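# The Implicit Bias of the Primal Dual Prox Method When the Optimal Classifier Is Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classifier that the primal dual prox method (Pdprox) of Yang, Mahdavi, Jin and Zhu returns for a support vector machine with a budget $\|\alpha\|_1\le m$ on the dual variables. The budget was proposed as a defence against label noise. Under such noise, however, a small budget makes the exact minimizer zero. The output of the method then tends to zero, and its predictions depend on a direction that no duality gap bound controls. We determine this direction. With $n$ examples and $m$ between order $\sqrt n$ and an explicit threshold of order $n$, it is the direction of the *unregularized squared hinge* minimizer. The error after $T$ iterations is $O(1/T+\sqrt n/m)$, and the term $\sqrt n/m$ is sharp. For larger budgets that still give a zero minimizer, the direction is an explicit combination of least squares solutions. As a consequence, for noisy halfspaces with elliptical features, Pdprox is Bayes consistent at every fixed budget fraction below the point where its objective starts to have a non-zero minimizer.

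## 1 Introduction

A learning method is usually understood through its objective, with the optimization algorithm affecting only the running time. This view needs the minimizer to determine the predictions. A linear classifier predicts with the direction of its weight vector, so the view fails when the minimizer is zero. Every classifier, scaled down far enough, is then almost optimal.

This happens in an experiment of Yang et al. (2012). They apply Pdprox to the hinge loss with the additional dual constraint $\|\alpha\|_1\le m$, after flipping each training label with probability $0.2$. They report accuracies of $0.8344$ on a9a and $0.7358$ on covtype, against $0.7890$ and $0.6866$ for an ordinary SVM, and credit the gain to the constrained formulation. We show that in both experiments the unique minimizer of that formulation is $w=0$, except with probability below $\mathrm e^{-1700}$. The reported accuracy must therefore come from the algorithm.

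In this paper we ask: *which classifier does Pdprox return when the minimizer of its objective is zero?* The answer has four parts.

- For small budgets, the output first approaches the minimizer $u$ of the squared hinge loss. It then shrinks to zero and keeps almost the direction of $u$ forever. The bound is explicit, and $u$ does not depend on the regularizer (Theorem 2).
- For general budgets with a zero minimizer, the direction is a weighted sum of one-sided least squares solutions, the first of which is $u$ (Theorem 3).
- Pdprox can therefore be statistically consistent when its objective is not (Corollaries 4 and 5).
- Neither the dependence on $m$ nor the threshold on the budget in the first result can be improved (Proposition 12).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states and proves the main results. Section 5 treats an example that shows sharpness, and Section 6 concludes.

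## 2 Related Work

**Budgets on the dual variables.** The constraint comes from Dekel and Singer (2006). It replaces the sum of all hinge losses by the sum of the $m$ largest. This is the average top-$k$ loss of Fan et al. (2017), a close relative of the $\nu$-SVM. It is known that the $\nu$-SVM has a trivial solution for small $\nu$ (Crisp and Burges, 1999; Chang and Lin, 2001), and Proposition 1(a) is this fact in our setting. Fan et al. show that calibration essentially requires $m/n$ to be at least the Bayes error. The known remedies change the problem, by raising the budget or by imposing a non-convex normalization (see Barbero et al., 2015). We show that the unmodified algorithm learns in the range that these results exclude.

**Primal-dual methods on infeasible problems.** On an infeasible problem, the method of Chambolle and Pock (2011) diverges along a ray (Applegate et al., 2021; Jiang et al., 2023). This method and the augmented Lagrangian method are also known to approach points of least constraint violation (Malitsky, 2017; Chiche and Gilbert, 2016; Andrews et al., 2025). The squared hinge loss measures the violation of the hard margin constraints, so the early phase in our analysis is a quantitative instance of that phenomenon. Our problem, however, has a saddle point, and the iterates leave the ray. We prove that the infinitely many later iterations preserve what was learned on it.

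**Trajectories of primal-dual methods.** The closest description of trajectories is due to Liu and Lu (2024). For linear programs they show that, while the active set is fixed, the iterates spiral around a ray given by least squares problems. Liu, Lu and Ge (2026) prove that the active set changes finitely often. These results do not identify the combined effect of the phases. Theorem 3 does so for our problem, with an error that does not depend on the number of phases and with a general convex regularizer. Our reference path is the steepest ascent path of a linear program, which is classical (Chang and Murty, 1989; see also Burger et al., 2013).

**Implicit bias.** On separable data, gradient descent on the logistic loss diverges in the maximum margin direction (Soudry et al., 2018). Our setting is the opposite one, with non-separable data and iterates that converge to the origin. We know of no earlier identification of the limiting classifier for this problem.

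## 3 Notations and Definitions

The examples are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, scaled so that $\|x_i\|\le1$. Let $z_i=y_ix_i$, and let $Z$ be the matrix with rows $z_i^\top$. On $\mathbb R^d$ we use the Euclidean norm. On $\mathbb R^n$ we use the **normalized** inner product $\langle a,b\rangle=\frac1n\sum_ia_ib_i$ and its norm. Thus the adjoint of $Z$ is $Z^*a=\frac1n\sum_ia_iz_i$, we have $\|Z\|\le1$, and the cube $[0,1]^n$ has diameter $1$. We call $\bar a=\langle a,\mathbf 1\rangle$ the *mass* of $a$, put $\bar z=Z^*\mathbf 1$, and write $\circ$ for the entrywise product.

With $\nu=m/n>0$, the budgeted problem is

$$\min_{w}\max_{\alpha\in Q}\ F(w,\alpha)=\langle\alpha,\mathbf 1-Zw\rangle+\lambda R(w),\qquad Q=\{\alpha\in[0,1]^n:\bar\alpha\le\nu\}.\tag{1}$$

Here $\lambda\ge0$, and $R:\mathbb R^d\to\mathbb R$ is any convex function with unique minimizer $0$. Let $Q^=$ be the set of points of $Q$ with mass exactly $\nu$. By linear programming duality, the least average hinge loss is

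$$H=\min_w\frac1n\sum_i(1-z_i^\top w)_+=\max\{\bar\alpha:\alpha\in[0,1]^n,\ Z^*\alpha=0\}.$$

We denote a maximizer by $\alpha^H$. Finally, let $u$ minimize the squared hinge loss $\|(\mathbf 1-Zw)_+\|^2$, and put

$$r=(\mathbf 1-Zu)_+,\qquad L=\|r\|^2,\qquad M=\frac1n\sum_ir_iz_iz_i^\top,\qquad\mu=\lambda_{\min}(M).$$

The condition $\mu>0$ says that the examples with positive loss at $u$ span $\mathbb R^d$.

## 4 The Classifier Returned by Pdprox

We first show when the minimizer of (1) is zero. We then describe the method, state and prove the main results, and discuss some consequences. The technical lemmas and the corollaries are proved in the appendices.

### 4.1 Collapse under Label Noise

**Proposition 1.** *(a) If $\nu\le H$, then $w=0$ solves (1). It is the only solution if $\lambda>0$.*

*(b) Fix any $x_1,\dots,x_n$ with $n>d$. Suppose the labels are independent and each takes both values with probability at least $\eta$. If $\nu<2\eta$, then*

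$$\Pr(H\le\nu)\le\Big(\frac{\mathrm en}{d+1}\Big)^{d+1}\exp\big(-2n(\eta-\nu/2)^2\big).$$

*Proof.* (a) The point $q=(\nu/H)\alpha^H\in Q$ gives $F(w,q)=\nu+\lambda R(w)$ for every $w$. The objective at $0$ is $\nu+\lambda R(0)$.

(b) The set of $s\in[-1,1]$ with $y\ne\operatorname{sign}(x^\top w-s)$ has length $\min\{2,(1-yx^\top w)_+\}$. So if $H\le\nu$, some affine threshold classifier makes at most $\nu n/2$ training errors. By Sauer's lemma, such classifiers produce at most $(\mathrm en/(d+1))^{d+1}$ labelings of the $x_i$. A fixed labeling disagrees with each $y_i$ independently, with probability at least $\eta$. Hoeffding's inequality and a union bound finish the proof. ∎

**Remark.** Yang et al. use $\eta=0.2$, with $(n,d,m)=(32561,123,200)$ for a9a and $(571012,54,4000)$ for covtype. The bound is below $\mathrm e^{-1700}$ in both cases. It does not apply to their third data set, rcv1, which has $d>n$.

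### 4.2 The Method and Its Reference Path

Starting from $w_0=0$ and $\beta_0=0$, Pdprox iterates

$$\begin{aligned}\alpha_t&=\Pi_Q[\beta_{t-1}+h(\mathbf 1-Zw_{t-1})],\\ w_t&=\arg\min_w\ F(w,\alpha_t)+h\|w-w_{t-1}\|^2,\\ \beta_t&=\Pi_Q[\beta_{t-1}+h(\mathbf 1-Zw_t)].\end{aligned}\tag{2}$$

It outputs $\widehat w_T=S_T/T$, where $S_T=\sum_{t\le T}w_t$. The *default* value $h=(2n)^{-1/2}$ gives Algorithm 1 of Yang et al. with its prescribed step size $\gamma=\sqrt{n/2}$. Other values of $h$ change the ratio of the primal and dual step sizes and keep their product. Their Algorithm 3 replaces the last line by $\beta_t=\alpha_t-hZ(w_t-w_{t-1})$ and is equivalent to the Chambolle–Pock method. We call it the *CP version*.

For $\mu>0$ and $\nu<H$, we define a polygonal path that involves neither $h$ nor the regularizer. Start at $b^0=0$. Given $b^{j-1}$ with mass below $\nu$, let $\mathcal T_j$ be the tangent cone of the cube at $b^{j-1}$, and set

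$$u^j\in\arg\min_w\|\Pi_{\mathcal T_j}(\mathbf 1-Zw)\|^2,\qquad r^j=\Pi_{\mathcal T_j}(\mathbf 1-Zu^j),\qquad b^j=b^{j-1}+s_jr^j.$$

Here $s_j$ is the largest step that stays in $Q$. Stop when the mass reaches $\nu$.

Each $u^j$ solves a least squares problem in which examples with dual coordinate $0$ count only positive residuals, and examples with dual coordinate $1$ count only negative ones. In particular, $u^1=u$ and $r^1=r$.

Let $\sigma=\sum_js_j$. For $s\in[0,\sigma]$, let $b(s)$ traverse the $j$th segment with velocity $r^j$, and let $\omega(s)=u^j$ on that segment. Define

$$\Omega=\sum_js_ju^j,\qquad\psi(s)=\frac{b(s)\circ(\mathbf 1-b(s))}{s},\qquad M(s)=\frac1n\sum_i\psi_i(s)z_iz_i^\top,$$

and $\mu_*=\inf_{0<s\le\sigma}\lambda_{\min}(M(s))$. The condition $\mu_*>0$ says that, for each $s>0$, the examples with $0<b_i(s)<1$ span $\mathbb R^d$. Since $M(s)\to M$ as $s\to0$, we have $\mu\ge\mu_*$.

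### 4.3 Convergence Analysis

Our first main result concerns small budgets.

**Theorem 2.** *Suppose $\mu>0$. Fix $v\in\partial R(u)$ and let*

$$N=\frac{\nu}{hL},\qquad K=2+\|u\|+\frac{2\lambda\|v\|}{\mu h}.$$

*If $K\le N$ and $(N+K)h\|r\|_\infty\le1$, then $\nu<H$, so $w=0$ solves (1). For both (2) and the CP version,*

$$\big\|T\widehat w_T-\min\{T,N\}\,u\big\|\le\frac{20K}{\mu}\qquad\text{for all }T\ge1.$$

*Moreover, $T\widehat w_T$ converges, and $\|\beta_T-Nhr\|\le4Kh$ for all $T\ge N$.*

**Remark.** Take the default $h$ and $\lambda=O(n^{-1/2})$, which includes the choice $\lambda=1/n$ of Yang et al. If $\mu$ is bounded below, then $K=O(1)$ and $N=\sqrt2m/(L\sqrt n)$. The hypotheses hold for

$$C\sqrt n\le m\le nL/\|r\|_\infty-C\sqrt n$$

with a suitable constant $C$. The output stays within $O(1/T)$ of $u$ for $N$ iterations, and afterwards equals $(N/T)u+O(1/T)$.

The second result covers all $\nu<H$. It also allows the method to be run on perturbed data, which we need for Corollary 5.

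**Theorem 3.** *Suppose $\nu<H$ and $\mu_*>0$. There are $c,C>0$, depending only on $R$ and on lower bounds for $\nu$, $H-\nu$ and $\mu_*$, with the following property. Run (2) on any matrix $\widetilde Z$ with rows in the unit ball, for instance $\widetilde Z=Z$. If $\varepsilon=h+\lambda+\|\widetilde Z-Z\|\le c$, then*

$$\|hT\widehat w_T-\Omega\|\le C\sqrt\varepsilon\qquad\text{for all }T\ge\sigma/h.$$

*Moreover, $\bar z^\top\Omega\ge\nu\|\bar z\|^2/2$, so $\Omega\ne0$ whenever $\bar z\ne0$.*

Before the proofs we state two statistical consequences. In both, $h$ has its default value, $d$ and $R$ are fixed, and the examples are independent copies of a pair $(x,y)$ with

$$\|x\|\le1,\qquad\Sigma=\mathbb Exx^\top\succ0,\qquad0<\eta\le\Pr(y=1\mid x)\le1-\eta,\qquad\mathbb Ez\ne0,$$

where $z=yx$. Let $u^\circ$ minimize $\mathbb E(1-z^\top w)_+^2$, and let $r^\circ=(1-z^\top u^\circ)_+$. Let $H^\circ=\min_w\mathbb E(1-z^\top w)_+$, which is at least $2\eta$.

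**Corollary 4.** *Suppose $\lambda=O(n^{-1/2})$, $m/\sqrt n\to\infty$ and $\limsup m/n<\mathbb Er^\circ/\operatorname{ess\,sup}r^\circ$. Then $w=0$ solves (1) with probability tending to one, while for any $T_n\to\infty$,*

$$\sup_{T\ge T_n}\angle(\widehat w_T,u^\circ)=O_P\Big(\frac1{T_n}+\frac{\sqrt n}m\Big).$$

**Corollary 5.** *Suppose that $x$ has connected support and a density that is a function of $x^\top\Sigma^{-1}x$. Suppose also that $\Pr(y=1\mid x)=\phi(\theta^\top x)$, where $\theta\ne0$ and $(\phi(s)-\frac12)s>0$ for $s\ne0$.*

*(a) The vector $u^\circ$ is a positive multiple of the Bayes direction $\theta$.*

*(b) If $\lambda\to0$ and $m/n$ tends to any limit in $(0,H^\circ)$, then $w=0$ solves (1) with probability tending to one. Yet for some constant $C$, the output of (2) satisfies $\sup_{T\ge C\sqrt n}\angle(\widehat w_T,\theta)\to0$ in probability.*

This model includes halfspaces whose labels are flipped at any rate in $(0,\frac12)$. Part (a) is a standard symmetry property (Li and Duan, 1989). Together with Corollary 4, it gives the rate $n^{-1/2}$ for small fixed $m/n$.

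#### 4.3.1 Analysis for Small Budgets

All lemmas in this part hold for both versions of the method. We measure distances by

$$D_t(w,q)^2=2h^2\|w_t-w\|^2+\|\beta_t-q\|^2.$$

The first lemma is the one-step inequality of Yang et al., with the negative terms retained.

**Lemma 6.** *For all $t\ge1$, $w\in\mathbb R^d$ and $q\in Q$,*

$$\begin{aligned}2h[F(w_t,q)-F(w,\alpha_t)]\le{}&D_{t-1}(w,q)^2-D_t(w,q)^2-\|\alpha_t-\beta_{t-1}\|^2\\&-\tfrac12h^2\|w_t-w_{t-1}\|^2-\tfrac13\|\beta_t-\alpha_t\|^2.\end{aligned}$$

The term $\|\alpha_t-\beta_{t-1}\|^2$ pays for a comparison point that moves at constant velocity.

**Lemma 7.** *Let $w\in\mathbb R^d$, $v\in\partial R(w)$ and $\rho\in\ker Z^*$. Suppose that, for $t_0<t\le t_1$, the point $q_t=q_{t-1}+h\rho$ maximizes $\langle\mathbf 1-Zw-\rho,\cdot\rangle$ over $Q$. Then*

$$D_{t_1}(w,q_{t_1})^2\le D_{t_0}(w,q_{t_0})^2+2h\,(Z^*q_{t_0}-\lambda v)^\top\sum_{t_0<t\le t_1}(w_t-w).$$

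*Proof.* Put $a=Z^*q_{t_0}-\lambda v$, which equals $Z^*q_t-\lambda v$ for every $t$. Convexity of $R$ and the maximality of $q_t$ give

$$\begin{aligned}F(w_t,q_t)-F(w,\alpha_t)&\ge\langle\mathbf 1-Zw,q_t-\alpha_t\rangle-a^\top(w_t-w)\\&\ge\langle\rho,q_t-\alpha_t\rangle-a^\top(w_t-w).\end{aligned}$$

Expanding the square gives

$$D_{t-1}(w,q_t)^2=D_{t-1}(w,q_{t-1})^2+2h\langle\rho,q_t-\beta_{t-1}\rangle-h^2\|\rho\|^2.$$

Substituting both into Lemma 6, we obtain

$$D_t(w,q_t)^2\le D_{t-1}(w,q_{t-1})^2-\|\alpha_t-\beta_{t-1}-h\rho\|^2+2h\,a^\top(w_t-w).$$

Summing over $t$ proves the lemma. ∎

The case $w=v=0$, $\rho=0$ reads

$$D_T(0,q)^2\le D_{t_0}(0,q)^2+2h\,(Z^*q)^\top(S_T-S_{t_0})\qquad(q\in Q^=,\ T\ge t_0).\tag{3}$$

To extract bounds on $S_T$, we need comparison points with a prescribed value of $Z^*q$.

**Lemma 8.** *We have $Z^*r=0$ and $\bar r=L\le1$. If $\mu>0$, then $\|u\|\le1/\mu$. In that case, for each $a\in\mathbb R^d$, the vector $\xi(a)=r\circ ZM^{-1}a$ has mass zero and satisfies $Z^*\xi(a)=a$ and $|\xi(a)|\le r\|a\|/\mu$ entrywise.*

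*Proof.* Optimality of $u$ gives $Z^*r=0$, so $L=\langle r,\mathbf 1-Zu\rangle=\bar r$. Comparison with $w=0$ gives $L\le1$. The mass of $\xi(a)$ is $(Z^*r)^\top M^{-1}a=0$, and its other two properties follow from the definition. Finally, $r_i(1-z_i^\top u)(\|u\|+z_i^\top u)\ge0$ for each $i$. Averaging gives $u^\top Mu\le L\|u\|$, so $\|u\|\le1/\mu$. ∎

**Lemma 9.** *Suppose $\mu>0$ and $\nu<H$, and let $\kappa=\mu\min\{\nu,1-\nu/H\}/(2\|r\|_\infty)$. Then $Z^*Q^=$ contains the ball of radius $\kappa$ about $0$. Moreover, $S_T$ converges, and $Z^*\beta_T$ converges to a point of $\lambda\partial R(0)$.*

*Proof of Theorem 2.* The point $(N+K)hr$ lies in the cube and in $\ker Z^*$, and its mass exceeds $\nu$. Hence $\nu<H$, and $S_T$ converges by Lemma 9.

Choose $k\in(K-1,K]$ so that $T_0=N-k$ is an integer. Then $T_0\ge0$, $\|u\|\le k$ and $\lambda\|v\|\le\mu kh/2$.

*Before time $T_0$.* Fix $e\in\mathbb R^d$ with $\|e\|\le1$, and set

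$$q_t=(k+t)hr+\xi\big(\lambda v-\tfrac12\mu kh\,e\big).$$

By Lemma 8, $0\le q_t\le(2k+t)hr$, and $q_t$ has mass $(k+t)hL$. So $q_t\in Q$ for $0\le t\le T_0$. The vector $\mathbf 1-Zu-r$ is non-positive and vanishes on the support of $r$, which contains the support of $q_t$. Hence Lemma 7 applies with $w=u$ and $\rho=r$. For $T\le T_0$ it gives

$$D_T(u,q_T)^2+\mu kh^2\,e^\top(S_T-Tu)\le2h^2\|u\|^2+\|q_0\|^2\le6k^2h^2.$$

Taking $e$ in the direction of $S_T-Tu$ yields

$$\|S_T-Tu\|\le6k/\mu\qquad(T\le T_0).\tag{4}$$

Now take $e=0$ and write $p=Nhr\in Q^=$. Then $q_{T_0}=p+\xi(\lambda v)$ with $\|\xi(\lambda v)\|\le kh/2$. The triangle inequality gives

$$D_{T_0}(0,p)\le\sqrt6\,kh+\big(2h^2\|u\|^2+\tfrac14k^2h^2\big)^{1/2}\le4kh.$$

*After time $T_0$.* By (3) with $q=p$, we have $D_T(0,p)\le4kh$ for all $T\ge T_0$. This proves the claim about $\beta_T$.

Next let $q=p-\xi(\mu kh\,e)$ for a unit vector $e$. Then $|q-p|\le khr$, so $q\in Q^=$ and $D_{T_0}(0,q)\le5kh$. Since $Z^*q=-\mu kh\,e$, inequality (3) gives

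$$2\mu kh^2\,e^\top(S_T-S_{T_0})\le25k^2h^2.$$

Thus $\|S_T-S_{T_0}\|\le12.5k/\mu$ for all $T\ge T_0$. For these $T$ we have $0\le\min\{T,N\}-T_0\le k$. Combining with (4),

$$\|S_T-\min\{T,N\}u\|\le18.5k/\mu+k\|u\|\le20K/\mu.\qquad∎$$

#### 4.3.2 Analysis for General Budgets

The path may have many segments, and treating them one at a time would accumulate errors. Instead we compare the iterates with the whole path at once. The first ingredient is a monotone residual. The idea follows the analysis of the extragradient method by Cai et al. (2022).

**Lemma 10.** *For (2) and every $t\ge1$, there is $v_t\in\partial R(w_t)$ such that*

$$\|\beta_t-\beta_{t-1}\|^2+\tfrac12\|Z^*\beta_t-\lambda v_t\|^2\le h^2.$$

**Lemma 11.** *Suppose $\mu>0$ and $\nu<H$. The path has finitely many segments, and on each of them:*

1. *$Z^*b=0$, and $\mathbf 1-Z\omega-\dot b$ lies in the normal cone of the cube at $b$;*
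2. *$H-\nu\le\|\dot b\|\le1$, and the mass of $b$ grows at rate $\|\dot b\|^2$;*
3. *$\|\omega\|\le1/\kappa$.*

*Moreover, $\nu\le\sigma\le(H-\nu)^{-2}$ and $\bar z^\top\Omega\ge\nu\|\bar z\|^2/2$.*

*Proof of Theorem 3.* The last claim is part of Lemma 11. Below, implied constants have the dependence stated in the theorem, and $\varepsilon$ is small. Since $\|r\|_\infty\le1+\|u\|\le1+1/\mu_*$, both $1/\kappa$ and $\sigma$ are $O(1)$. We apply Lemma 10 and (3) to the run on $\widetilde Z$.

*Step 1: the iterates are bounded.* The last projection in (2) gives

$$\big\langle\mathbf 1-\widetilde Zw_t-(\beta_t-\beta_{t-1})/h,\ q-\beta_t\big\rangle\le0\qquad(q\in Q).\tag{5}$$

By Lemma 10, it follows that $\langle\mathbf 1-\widetilde Zw_t,q-\beta_t\rangle\le1$. If $w_t\ne0$, choose $q\in Q^=$ with $Z^*q=-\kappa w_t/\|w_t\|$. Using $\bar q\ge\bar\beta_t$, $v_t^\top w_t\ge0$ and Lemma 10 again, we get $(\kappa-2\varepsilon)\|w_t\|\le1$. Hence $\|w_t\|\le2/\kappa$. Therefore $v_t=O(1)$ and $Z^*\beta_t=O(\varepsilon)$.

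*Step 2: a comparison inequality.* Let $\beta(s)$ interpolate the values $\beta(th)=\beta_t$ linearly, and let $w(s)=w_t$ for $(t-1)h<s\le th$. Replacing $\widetilde Z$ by $Z$ and $\beta_t$ by $\beta(s)$ in (5) gives

$$\langle\mathbf 1-Zw-\dot\beta,\ q-\beta\rangle\le O(\varepsilon)\qquad(q\in Q).$$

Let $\Delta=\beta-b$. Let $\zeta$ be supported on $\{i:0<b_i(s)<1\}$, with $b+\zeta\in Q$. Normal vectors to the cube at $b$ vanish on that set, so Lemma 11 gives $\langle\mathbf 1-Z\omega-\dot b,\Delta-\zeta\rangle\le0$. Add this to the preceding inequality with $q=b+\zeta$. Since $(w-\omega)^\top Z^*\Delta=O(\varepsilon)$, we obtain, for almost all $s\le\sigma$,

$$\langle\dot\Delta,\Delta-\zeta\rangle-(Z^*\zeta)^\top(w-\omega)\le O(\varepsilon).\tag{6}$$

Taking $\zeta=0$ and integrating shows that $\|\Delta\|=O(\sqrt\varepsilon)$ on $[0,\sigma]$.

*Step 3: the primal sum.* Fix a unit vector $e$ and take

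$$\zeta(s)=-\mu_*\sqrt\varepsilon\ \psi(s)\circ ZM(s)^{-1}e.$$

Then $Z^*\zeta=-\mu_*\sqrt\varepsilon\,e$ and $|\zeta|\le\sqrt\varepsilon\,\psi$. So $b+\zeta$ lies in the cube for $s\ge\sqrt\varepsilon$. Since $\|\psi\|\le\|b\|/s\le1$, its mass is at most $\nu-(H-\nu)^2(\sigma-s)+\sqrt\varepsilon$. Hence (6) applies on

$$I=\big[\sqrt\varepsilon,\ \sigma-\sqrt\varepsilon/(H-\nu)^2\big].$$

On the first segment, $\psi=r\circ(\mathbf 1-sr)$. On any later segment, $s\ge1/\|r\|_\infty$ and $\|\dot\psi\|\le2/s$. Thus $\|\dot\psi\|\le2\|r\|_\infty$ throughout, and $\|\dot M\|\le\|\dot\psi\|$. It follows that $\zeta$ is Lipschitz, with $\|\zeta\|+\|\dot\zeta\|=O(\sqrt\varepsilon)$. Integrating (6) by parts,

$$\mu_*\sqrt\varepsilon\,e^\top\!\int_I(w-\omega)\le O(\varepsilon)-\Big[\tfrac12\|\Delta\|^2-\langle\Delta,\zeta\rangle\Big]_{\partial I}-\int_I\langle\Delta,\dot\zeta\rangle=O(\varepsilon).$$

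This holds for every $e$. Put $t_0=\lceil\sigma/h\rceil$. The part of $[0,t_0h]$ outside $I$ has length $O(\sqrt\varepsilon)$, so

$$hS_{t_0}=\Omega+O(\sqrt\varepsilon).$$

*Step 4: all later iterations.* Fix $T>t_0$, and let $e$ be a unit vector in the direction of $S_T-S_{t_0}$. Choose $q'\in Q^=$ with $Z^*q'=-\kappa e$, and set $q=(1-\sqrt\varepsilon)b(\sigma)+\sqrt\varepsilon\,q'\in Q^=$. Steps 1 and 2 give $D_{t_0}(0,q)^2=O(\varepsilon)$. By (3),

$$2h(\kappa\sqrt\varepsilon-\varepsilon)\|S_T-S_{t_0}\|\le O(\varepsilon).$$

So $h\|S_T-S_{t_0}\|=O(\sqrt\varepsilon)$, uniformly in $T$. ∎

### 4.4 Extensions and Discussion

**Sparsity.** Neither $u$ nor $\Omega$ depends on $R$. In the regimes above, a lasso penalty therefore selects no features to leading order. The dual variable is not sparse either. By Cauchy–Schwarz, the fraction of non-zero entries of $\beta_T$ is at least $\bar\beta_T^{\,2}/\|\beta_T\|^2$. For $T\ge N$ in Theorem 2, this ratio tends to $L$ as $N/K\to\infty$. Since $\mathbb E(r^\circ)^2\ge4\eta(1-\eta)$, asymptotically at least 64% of the entries are non-zero at noise rate $0.2$, even if $m/n\to0$.

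**The ordinary SVM.** The proof of (4) also applies when $m=n$, with $k=K$. It gives $\|\widehat w_T-u\|\le6K/(\mu T)$ for $T\le1/(h\|r\|_\infty)-2K$. So, with the default step size and $K=O(1)$, Pdprox spends order $\sqrt n$ iterations near the squared hinge solution before turning to the hinge loss. The reference path depends on $m$ only through its endpoint, so the budget acts as a stopping rule.

**Very small budgets.** Theorem 2 needs $h$ to be small relative to $\nu$. With $\lambda=O(h)$ and a small enough dual step, it covers even $m=1$, where (1) minimizes the largest hinge loss, provided that $nL>\|r\|_\infty$.

**Limitations.** The two experiments of Yang et al. have $m/\sqrt n\approx1.1$ and $5.3$. Proposition 1 applies to them, but our constants are too large to certify the direction returned in those particular runs. We do not know whether the exponent $1/2$ in Theorem 3 is optimal. Bayes consistency needs some distributional assumption, because convex surrogate losses can fail under label noise (Long and Servedio, 2010).

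## 5 A Worked Example

In this section we show that Theorem 2 is sharp at both ends of its range of budgets. Let $d=2$, let $e_1,e_2$ be the coordinate vectors, and let $n$ be a multiple of $60$. Take the following data, in which exactly one fifth of the labels are flipped.

| $z_i$ | $e_1$ | $-e_1$ | $e_2$ | $-e_2$ | $e_2/2$ | $-e_2/2$ |
|---|---|---|---|---|---|---|
| $60\times$ frequency | 12 | 3 | 4 | 1 | 32 | 8 |
| $r_i$ | $2/5$ | $8/5$ | $0$ | $2$ | $1/2$ | $3/2$ |

Here $u=(3/5,1)$, $Z^*Z=I/4$, $\bar z=u/4$ and $r=\mathbf 1-Zu$. Also $L=0.66$ and $\mu=0.15$. The threshold of Theorem 2 is $L/\|r\|_\infty=0.33$.

**Proposition 12.** *Run (2) on these data with $\lambda=0$, and let $S_\infty=\lim_TS_T$.*

*(a) If $\nu\le0.3$ and $N$ exceeds an absolute constant, then $\angle(S_\infty,u)=\Theta(1/N)$. For the default $h$ this is $\Theta(\sqrt n/m)$.*

*(b) For fixed $\nu\in(0.33,0.4]$, the minimizer of (1) is still zero, but $\angle(S_\infty,u)$ tends to a positive limit as $h\to0$.*

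*Proof.* (a) For large $N$, Theorem 2 applies and gives $S_\infty=Nu+O(1)$. It suffices to show that $S_\infty$ has distance at least $1/50$ from the line $\mathbb Ru$. Note that $h\le1/N$, and that equal examples have equal dual coordinates.

In the first nine iterations all dual iterates are $O(h)$, so the budget and the upper bounds are inactive. Until a lower bound is hit, induction on (2) gives

$$S_t=(t-c_t)u,\qquad\beta_t=h(tr+c_tZu),\qquad\alpha_t=h\big(tr+\tfrac87c_tZu\big),$$

where $c_{-1}=-1$, $c_0=0$ and $c_t=\frac78(2c_{t-1}-c_{t-2})$. To three decimals, $c_1,\dots,c_8$ are

$$0.875,\ 1.531,\ 1.914,\ 2.010,\ 1.842,\ 1.465,\ 0.953,\ 0.385,$$

and $-0.161<c_9<-0.16$.

We have $tr+cZu=(t-c)r+c\mathbf 1$, and $0<\frac87c_t\le t$ for $1\le t\le8$. So no bound is hit before $t=9$. At $t=9$, the formula for $\alpha_9$ is negative only at the examples $e_2$. Clipping these entries increases the second coordinate of $w_9$ and leaves the first unchanged. Hence $\beta_9$ is positive at $\pm e_1$, and its value at $e_2$ before projection is at most $-0.16h$.

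For $t\le N$, Lemma 7 with $q_t=thr$ gives $\|\beta_t-thr\|^2\le2h^2\|u\|^2=2.72h^2$. An example with frequency $f$ therefore has a positive dual coordinate whenever $t^2fr_i^2>2.72$. This holds for $-e_2$ and $\pm e_2/2$ when $t\ge9$, and for $\pm e_1$ when $t\ge10$. For $t\ge N$, positivity of these coordinates follows from $\|\beta_t-Nhr\|\le4Kh$. Since $Nh\|r\|_\infty\le10/11$, the same two estimates keep all coordinates below $1$.

Thus the only box constraint ever active at $\beta_t$, $t\ge1$, is the lower bound at $e_2$. Let $\chi$ be the indicator of these examples. The optimality conditions of the projection give

$$\beta_t=\beta_{t-1}+h(\tau_t\mathbf 1-Zw_t+\ell_t\chi)$$

with scalars $\tau_t$ and $\ell_t\ge0$, where $\ell_9\ge0.16$. Summing over $t$ and applying $Z^*$,

$$S_T=\Big(\sum_{t\le T}\tau_t\Big)u+\frac4{15}\Big(\sum_{t\le T}\ell_t\Big)e_2-\frac4hZ^*\beta_T.$$

The last term tends to zero by Lemma 9. So the distance of $S_\infty$ from $\mathbb Ru$ is at least $\frac4{15}\cdot0.16\cdot\frac3{\sqrt{34}}>\frac1{50}$.

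(b) The first segment has $s_1=1/2$ and ends when the coordinate of $-e_2$ reaches $1$. The vector $u^2=(3/5,6/5)$ gives $r^2=(\frac25,\frac85,0,0,\frac25,\frac85)$, and it is optimal because $Z^*r^2=0$. The point $b^1+r^2/8$ lies in the cube and has mass $121/300>0.4$. Hence $\nu<H$, and the path ends on its second segment. The coordinates of $e_1$ and $e_2/2$ stay in $(0,1)$, so $\mu_*>0$. By Theorem 3, $hS_\infty\to\frac12u+s_2u^2$ with $s_2>0$. This vector is not parallel to $u$. ∎

## 6 Conclusions

We have identified the classifier that Pdprox returns when a budget on the dual variables makes the minimizer zero. For small budgets it is the squared hinge classifier, up to an error of sharp order $\sqrt n/m$. For larger budgets it is a combination of least squares solutions along a dual ascent path. In this regime, any robustness to label noise is a property of the solver, and a different solver that reaches the same duality gap need not share it. The exact direction for $m=O(\sqrt n)$ with the default step size, and the behaviour of stochastic versions of the method, remain open.

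## Appendix A. Proof of Lemma 6

If $a^+=\Pi_Q[a+hg]$ and $q\in Q$, then

$$2h\langle g,q-a^+\rangle\le\|a-q\|^2-\|a^+-q\|^2-\|a^+-a\|^2.$$

Apply this to the third update of (2) with the point $q$, and to the first update with the point $\beta_t$. Adding, and writing $\delta=w_t-w_{t-1}$, we get

$$\begin{aligned}2h\langle\mathbf 1-Zw_t,q-\alpha_t\rangle\le{}&\|\beta_{t-1}-q\|^2-\|\beta_t-q\|^2-\|\alpha_t-\beta_{t-1}\|^2\\&-\|\beta_t-\alpha_t\|^2-2h\langle Z\delta,\beta_t-\alpha_t\rangle.\end{aligned}$$

The same inequality holds for the CP version. There, apply the projection inequality to the first update with the point $q$, and expand $\|\beta_t-q\|^2$ using $\beta_t-\alpha_t=-hZ\delta$.

The left side equals $2h[F(w_t,q)-F(w_t,\alpha_t)]$. Strong convexity of the second update gives

$$2h[F(w_t,\alpha_t)-F(w,\alpha_t)]\le2h^2\big(\|w_{t-1}-w\|^2-\|w_t-w\|^2-\|\delta\|^2\big).$$

Add the two inequalities and use $2h\|\delta\|\|\beta_t-\alpha_t\|\le\frac32h^2\|\delta\|^2+\frac23\|\beta_t-\alpha_t\|^2$. ∎

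## Appendix B. Proof of Lemma 9

Let $\tau=\min\{\nu,1-\nu/H\}$ and $\|a\|\le\mu$. By Lemma 8, the point $q'=(r+\xi(a))/(2\|r\|_\infty)$ lies in the cube. Put $\tau'=(\nu-\tau\bar q')/H$, which lies in $[0,1-\tau]$. Then $q=\tau q'+\tau'\alpha^H\in Q^=$ and $Z^*q=\tau a/(2\|r\|_\infty)$. This proves the claim about the ball. It follows that

$$\max_{q\in Q}F(w,q)\ge\nu+\kappa\|w\|+\lambda R(0),$$

so $0$ is the only primal solution.

At a saddle point $(w,q)$, the left side of Lemma 6 is non-negative. One saddle point is $(0,(\nu/H)\alpha^H)$. So the iterates are bounded, and $\alpha_t-\beta_{t-1}$, $\beta_t-\alpha_t$ and $w_t-w_{t-1}$ tend to zero. Passing to the limit in the first two updates shows that any cluster point is a saddle point. It therefore has the form $(0,\beta_\infty)$, with $\beta_\infty\in Q^=$ and $Z^*\beta_\infty=\lambda v$ for some $v\in\partial R(0)$. Since $D_t(0,\beta_\infty)$ is non-increasing, it tends to zero.

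Now fix $\epsilon\in(0,1)$ and a unit vector $e$, and choose $q''\in Q^=$ with $Z^*q''=-\kappa e$. Apply Lemma 7 with $w=0$, $\rho=0$, the subgradient $(1-\epsilon)v\in\partial R(0)$, and the point $(1-\epsilon)\beta_\infty+\epsilon q''$. Maximizing over $e$ gives

$$2h\epsilon\kappa\|S_{t_1}-S_{t_0}\|\le\big(D_{t_0}(0,\beta_\infty)+\epsilon\big)^2.$$

Letting $t_0\to\infty$ and then $\epsilon\to0$ shows that $(S_T)$ is a Cauchy sequence. ∎

## Appendix C. Proof of Lemma 10

Let $v_0=0$. For $t\ge1$, the second update provides $v_t\in\partial R(w_t)$ with $2h(w_t-w_{t-1})=Z^*\alpha_t-\lambda v_t$. Put

$$G_t=h(\mathbf 1-Zw_t),\qquad g_t=Z^*\beta_t-\lambda v_t,\qquad p_t=\beta_t-\beta_{t-1}\ \ (t\ge1),\qquad p_0=h\mathbf 1.$$

For every $t\ge0$, the vector $G_t-p_t$ is normal to $Q$ at $\beta_t$. The quantity $\|p_t\|^2+\frac12\|g_t\|^2$ equals $h^2$ at $t=0$, so it suffices to show that it does not increase.

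Write $a=\alpha_{t+1}-\beta_t$, $a'=\beta_{t+1}-\alpha_{t+1}$ and $\delta=2h(w_{t+1}-w_t)$. Then $p_{t+1}=a+a'$ and $g_{t+1}=\delta+Z^*a'$. Normality at $\beta_t$, $\alpha_{t+1}$ and $\beta_{t+1}$ gives

$$\langle G_t-p_t,a\rangle\le0,\qquad\langle G_t-a,a'\rangle\le0,\qquad\langle G_{t+1}-p_{t+1},-p_{t+1}\rangle\le0.$$

Add these, multiply by two, and use $2(G_t-G_{t+1})=Z\delta$:

$$\langle Z\delta,p_{t+1}\rangle+2\|p_{t+1}\|^2\le2\langle p_t,a\rangle+2\langle a,a'\rangle\le\|p_t\|^2+\|p_{t+1}\|^2-\|a'\|^2.$$

Next, $g_t=\delta-Z^*a+\lambda(v_{t+1}-v_t)$. Monotonicity of $\partial R$ gives $\delta^\top g_t\ge\|\delta\|^2-\langle Z\delta,a\rangle$. Hence

$$\tfrac12\|g_t\|^2\ge\tfrac12\|\delta\|^2-\langle Z\delta,a\rangle.$$

Combining the last two displays and using $\|Z^*a'\|\le\|a'\|$,

$$\|p_t\|^2+\tfrac12\|g_t\|^2\ge\|p_{t+1}\|^2+\|a'\|^2+\langle Z\delta,a'\rangle+\tfrac12\|\delta\|^2\ge\|p_{t+1}\|^2+\tfrac12\|g_{t+1}\|^2.\qquad∎$$

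## Appendix D. Proof of Lemma 11

Let $\mathcal N_j$ be the normal cone of the cube at $b^{j-1}$, and let $\mathcal K_j=\operatorname{range}Z+\mathcal N_j$. This is a polyhedral cone with polar $\ker Z^*\cap\mathcal T_j$. Since $\|\Pi_{\mathcal T_j}a\|=\operatorname{dist}(a,\mathcal N_j)$, a minimizer $u^j$ exists, and $r^j$ is the element of least norm in $\mathbf 1-\mathcal K_j$. By Moreau's decomposition, $r^j$ is the projection of $\mathbf 1$ onto $\ker Z^*\cap\mathcal T_j$. Thus $Z^*r^j=0$ and $\langle\mathbf 1,r^j\rangle=\|r^j\|^2\le1$. The vector $\alpha^H-b^{j-1}$ lies in the same cone, so

$$\|r^j\|\ge\langle r^j,\alpha^H-b^{j-1}\rangle\ge\langle\mathbf 1,\alpha^H-b^{j-1}\rangle\ge H-\nu.$$

The vector $\mathbf 1-Zu^j-r^j$ belongs to $\mathcal N_j$ and is orthogonal to $r^j$. It is therefore normal to the cube along the whole segment $[b^{j-1},b^j]$. This proves items 1 and 2.

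Normality at $b^j$ also shows that $r^j\in\mathbf 1-\mathcal K_{j+1}$. If the path continues past $b^j$, then $r^j\notin\mathcal T_{j+1}$ by maximality of $s_j$. Hence $r^{j+1}\ne r^j$, and so $\|r^{j+1}\|<\|r^j\|$. The cube has finitely many tangent cones, so the path terminates. Item 2 then gives the bounds on $\sigma$.

By items 1 and 2, $\langle\mathbf 1-Z\omega,q-b\rangle\le1$ for $q\in Q^=$. If $\omega\neq0$, choosing $q$ with $Z^*q=-\kappa\omega/\|\omega\|$ gives item 3.

Finally, normality tested at $\nu\mathbf 1$ gives

$$\nu\,\bar z^\top\omega\ge\nu-\bar b+\tfrac12\tfrac d{ds}\|b-\nu\mathbf 1\|^2.$$

Since $\bar b(s)\le\min\{s,\nu\}$, we have $\int_0^\sigma(\nu-\bar b)\ge\nu^2/2$. Integrating,

$$\nu\,\bar z^\top\Omega\ge\tfrac12\|b(\sigma)-\nu\mathbf 1\|^2\ge\tfrac12\|Z^*(b(\sigma)-\nu\mathbf 1)\|^2=\tfrac12\nu^2\|\bar z\|^2.\qquad∎$$

## Appendix E. Proofs of Corollaries 4 and 5

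*Proof of Corollary 4.* For $p\in[\eta,1-\eta]$, the function $p(1-f)_+^2+(1-p)(1+f)_+^2$ is $2\eta$-strongly convex in $f$. So the population squared hinge risk is $c$-strongly convex with $c=2\eta\lambda_{\min}(\Sigma)$. Its minimizer $u^\circ$ is unique, and it is non-zero because the gradient at $0$ is $-2\mathbb Ez$.

Let $\delta_n$ be the largest distance between the empirical and population gradients on the unit ball about $u^\circ$. A class of bounded functions that is uniformly Lipschitz in a bounded finite-dimensional parameter is Donsker (van der Vaart, 1998, Example 19.7). Hence $\delta_n=O_P(n^{-1/2})$. On any sphere about $u^\circ$ with radius in $(\delta_n/c,1]$, the empirical gradient points strictly outward. By convexity, $\|u-u^\circ\|=O_P(n^{-1/2})$.

It follows that, in probability,

$$L\to\mathbb Er^\circ,\qquad M\to\mathbb E[r^\circ zz^\top]\succeq2\eta\Sigma,\qquad\|r\|_\infty\le\operatorname{ess\,sup}r^\circ+o(1).$$

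The matrix inequality uses $(1-f)_++(1+f)_+\ge2$. Thus $K=O_P(1)$, $N$ is of order $m/\sqrt n$, and the hypotheses of Theorem 2 hold with probability tending to one. The theorem gives $\angle(\widehat w_T,u)=O_P(1/T_n+\sqrt n/m)$ uniformly in $T\ge T_n$. Since $n^{-1/2}\le\sqrt n/m$, we may replace $u$ by $u^\circ$. ∎

*Proof of Corollary 5.* (a) Let $A=2\Sigma\theta\theta^\top/(\theta^\top\Sigma\theta)-I$. Then $A^2=I$, and $A$ preserves both $x^\top\Sigma^{-1}x$ and $\theta^\top x$. So $Az$ has the same law as $z$. Uniqueness gives $A^\top u^\circ=u^\circ$, which means $u^\circ\in\mathbb R\theta$. The risk at $w$ is at least $1-2w^\top\mathbb Ez$, and the risk at $u^\circ$ is below $1$. Hence $(u^\circ)^\top\mathbb Ez>0$. Since $\theta^\top\mathbb Ez>0$, the multiple is positive.

(b) The empirical hinge risks are convex and converge locally uniformly to a coercive limit, so $H\to H^\circ$. Together with the convergence of $M$ shown above, this bounds $\nu$, $H-\nu$ and $\mu$ below, with probability tending to one. On that event $w=0$ solves (1), and Lemma 11 gives $\int_0^\sigma\|\omega\|\le\Lambda$ for a constant $\Lambda$.

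We next bound $\mu_*$ below. For $s\le\min\{\nu,1/(2\|r\|_\infty)\}$ we have $M(s)\succeq M/2$. For larger $s$, the mass of $b(s)$ lies in $[a,1-a]$ for a constant $a>0$. Item 1 of Lemma 11 and monotonicity of the normal cone of $[0,1]$ give, almost everywhere,

$$\tfrac d{ds}|b_i-b_{i'}|\le\|z_i-z_{i'}\|\,\|\omega\|.$$

So $b_i(s)=f(z_i)$ for some $\Lambda$-Lipschitz function $f$ from the support of $z$ to $[0,1]$. These functions form a compact class in the supremum norm. The law of large numbers therefore holds uniformly over the class, for both $f$ and $f(1-f)zz^\top$.

The support of $z$ equals that of $x$ and is connected. If $\mathbb Ef\in[a/2,1-a/2]$, then $f$ must take values in $(0,1)$ with positive probability. Since $z$ has a density, $\mathbb E[f(1-f)zz^\top]\succ0$. By compactness, its least eigenvalue is bounded below uniformly over such $f$. As $\sigma$ is bounded, $\mu_*$ is bounded below with probability tending to one.

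Now let $Z'$ have rows $(Az_i)^\top$. It is a sample from the same law, so it satisfies the same bounds. Its reference path has the same $b(s)$, with $u^j$ replaced by $A^\top u^j$, so its limit vector is $A^\top\Omega$. The two empirical measures converge to the same law in the quadratic Wasserstein distance. After permuting the rows of $Z'$, which does not change its limit vector, we therefore have $\|Z-Z'\|\to0$.

Apply Theorem 3 to the run on $Z$ twice, once with the path of $Z$ and once with the path of $Z'$. Uniformly in $T\ge\sigma/h$,

$$hS_T=\Omega+o_P(1)=A^\top\Omega+o_P(1).$$

Since $(\Omega+A^\top\Omega)/2=c_n\theta$ for a scalar $c_n$, we get $hS_T=c_n\theta+o_P(1)$. Finally, $\bar z^\top\Omega\ge\nu\|\bar z\|^2/2$, $\bar z\to\mathbb Ez$ and $\theta^\top\mathbb Ez>0$. So $c_n$ is bounded below by a positive constant with probability tending to one. As $\sigma/h=O(\sqrt n)$, the claim follows. ∎
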